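# A Short Proof of the Margin Disparity Discrepancy Bound for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the generalization bound of Zhang, Liu, Long and Jordan (2019) for multiclass domain adaptation with Margin Disparity Discrepancy (MDD). The original proof uses three uniform convergence arguments, two of them over pairs of scoring functions. We give a proof with one such argument, over classifiers alone. We fix the ideal joint hypothesis before sampling and observe that its margin loss is a Lipschitz function of a single score. The theorem then follows from one contraction and a five-line chain of inequalities. The resulting bound is also stronger: both source complexity terms disappear, and the coefficient of the target complexity term falls from $2k/\rho$ to the optimal $1/\rho$, where $k$ is the number of classes and $\rho$ is the margin.

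## 1. Introduction

A classifier trained on one distribution is often applied to another, for which no labels are available. Domain adaptation theory bounds its target error by its source error, a discrepancy between the domains, and the error of the best hypothesis for both (Ben-David et al., 2010; see also Mansour et al., 2009).

Zhang et al. (2019) carried this theory over to multiclass scoring functions and margin loss. Their main result, Theorem 3.7, controls the target error through the empirical MDD. Its proof begins with an inequality between population quantities and then estimates each of them uniformly. The source error calls for the multiclass margin bound. The MDD calls for uniform convergence over pairs of scoring functions on both domains. That step uses a pointwise relabeling of the scores, cyclic shifts of the classifiers, and a Rademacher bound for maxima of function classes.

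We show that these steps can be omitted, for two reasons.

1. Only one function in the supremum defining MDD is needed, namely the ideal joint hypothesis, and it does not depend on the data. If we pass to the samples before taking the supremum, the source domain requires only Hoeffding's inequality for this one function.
2. For a fixed scoring function, the maximum over competing labels can be replaced by the second largest score without changing the margin loss. This score does not depend on the label, so scalar contraction applies directly.

The only probabilistic tools left are the basic Rademacher bound and the contraction lemma, both of which the original proof also uses.

## 2. Preliminaries

This section fixes the notation, which follows Zhang et al. (2019).

### 2.1. Learning Setup

Let $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$, and let $P$ and $Q$ be the source and target distributions on $\mathcal X\times\mathcal Y$. We observe $n$ i.i.d. labeled points from $P$ and $m$ i.i.d. unlabeled points from $Q$. Their empirical distributions are $\widehat P$ and $\widehat Q$.

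Let $\mathcal F$ be a nonempty class of scoring functions $f:\mathcal X\times\mathcal Y\to\mathbb R$. Each $f$ induces a classifier $h_f(x)\in\arg\max_y f(x,y)$, with ties broken by any fixed rule. Write
$$\mathcal H=\{h_f: f\in\mathcal F\},\qquad \mathrm{err}_D(h)=\mathbb E_D\mathbb 1[h(x)\ne y].$$
As usual, all functions and suprema are taken to be measurable. Unlike the original paper, we do not require $\mathcal H$ to contain a constant classifier or to be closed under permutations of the labels.

### 2.2. Margin Loss

Fix $\rho>0$. The margin and the ramp function are
$$\rho_f(x,y)=\tfrac12\Big(f(x,y)-\max_{y'\ne y}f(x,y')\Big),\qquad \Phi_\rho(t)=\min\{1,\max\{0,1-t/\rho\}\}.$$
The ramp takes values in $[0,1]$, is $1/\rho$-Lipschitz, and equals $1$ for $t\le0$. The margin loss is $\mathrm{err}^{(\rho)}_D(f)=\mathbb E_D\Phi_\rho(\rho_f(x,y))$. A misclassified point has nonpositive margin, so
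$$\mathrm{err}_D(h_f)\le \mathrm{err}^{(\rho)}_D(f).\tag{1}$$
The ideal combined margin loss is
$$\lambda=\inf_{g\in\mathcal F}\big\{\mathrm{err}^{(\rho)}_P(g)+\mathrm{err}^{(\rho)}_Q(g)\big\}.$$

## 3. Theoretical Guarantees

We now state the results. ***Appendix A contains the whole proof of the main theorem.*** Appendix B proves two supplementary statements, and Appendix C recalls the proofs of the two classical tools.

### 3.1. Margin Disparity with a Fixed Scoring Function

**Definition 3.1 (MDD; Zhang et al., 2019).** For $f,f'\in\mathcal F$, let
$$\mathrm{disp}^{(\rho)}_D(f',f)=\mathbb E_D\,\Phi_\rho\big(\rho_{f'}(x,h_f(x))\big).$$
The empirical MDD is
$$d^{(\rho)}_{f,\mathcal F}(\widehat P,\widehat Q)=\sup_{f'\in\mathcal F}\Big(\mathrm{disp}^{(\rho)}_{\widehat Q}(f',f)-\mathrm{disp}^{(\rho)}_{\widehat P}(f',f)\Big).$$

The awkward part of the disparity is the maximum over $y'\ne h_f(x)$, whose range changes with $f$. The next lemma removes it.

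**Lemma 3.2.** *Fix a scoring function $g$ and put $\ell(x,y)=\Phi_\rho(\rho_g(x,y))$. Let $s(x)$ be the second largest of $g(x,1),\dots,g(x,k)$, counted with multiplicity. For all $x\in\mathcal X$ and $a,y\in\mathcal Y$,*
$$\ell(x,y)=\Phi_\rho\Big(\frac{g(x,y)-s(x)}2\Big),\tag{2}$$
$$\ell(x,a)-\ell(x,y)\ \le\ \mathbb 1[a\ne y]\ \le\ \ell(x,a)+\ell(x,y).\tag{3}$$

By (2), the loss $\ell(x,h(x))$ depends on $h$ only through the single score $g(x,h(x))$. The inequalities (3) play the role of the triangle inequality. We use the right one on the target distribution and the left one on the source sample.

### 3.2. Domain Adaptation: Generalization Bounds

**Definition 3.3 (Rademacher Complexity).** For a nonempty class $\mathcal G$ of real functions,
$$\mathfrak R_{m,D}(\mathcal G)=\mathbb E_{z_1,\dots,z_m\sim D}\,\mathbb E_\sigma\sup_{u\in\mathcal G}\frac1m\sum_{i=1}^m\sigma_iu(z_i),$$
where the $z_i$ are i.i.d. and the $\sigma_i$ are independent uniform signs.

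This quantity lies in $[0,\infty]$, since $\mathbb E_\sigma\sup\ge\sup\mathbb E_\sigma=0$. The classes appearing in the bounds are
$$\Pi_{\mathcal H}\mathcal F=\{x\mapsto f(x,h(x)):f\in\mathcal F,\ h\in\mathcal H\},\qquad \Pi_1\mathcal F=\{x\mapsto f(x,y):f\in\mathcal F,\ y\in\mathcal Y\}.$$

**Theorem 3.4 (Generalization Bound).** *Let $\delta\in(0,1)$. With probability at least $1-2\delta$, every $f\in\mathcal F$ satisfies*
$$\mathrm{err}_Q(h_f)\le \mathrm{err}_{\widehat P}(h_f)+d^{(\rho)}_{f,\mathcal F}(\widehat P,\widehat Q)+\lambda+\frac1\rho\mathfrak R_{m,Q}(\Pi_{\mathcal H}\mathcal F)+\sqrt{\frac{\log\frac1\delta}{2n}}+\sqrt{\frac{\log\frac1\delta}{2m}}.\tag{4}$$

By (1) and the nonnegativity of Rademacher complexity, a term-by-term comparison gives the original theorem.

**Corollary 3.5 (Theorem 3.7 of Zhang et al., 2019).** *With probability at least $1-3\delta$, every $f\in\mathcal F$ satisfies*
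$$\begin{aligned}\mathrm{err}_Q(h_f)\le{}& \mathrm{err}^{(\rho)}_{\widehat P}(f)+d^{(\rho)}_{f,\mathcal F}(\widehat P,\widehat Q)+\lambda\\&+\frac{2k^2}\rho\mathfrak R_{n,P}(\Pi_1\mathcal F)+\frac{2k}\rho\mathfrak R_{n,P}(\Pi_{\mathcal H}\mathcal F)+2\sqrt{\frac{\log\frac2\delta}{2n}}\\&+\frac{2k}\rho\mathfrak R_{m,Q}(\Pi_{\mathcal H}\mathcal F)+\sqrt{\frac{\log\frac2\delta}{2m}}.\end{aligned}$$

No source complexity appears in (4) because the population source error of $f$ never enters the proof. The empirical MDD takes us from the source sample to the target sample, and we generalize only from there. The population MDD does not enter either. Its two-sided estimation (Lemma 3.6 of Zhang et al.) is a separate result, which we neither use nor reprove.

The same argument gives a covering number bound. Let $\Pi_1\mathcal H=\{x\mapsto\mathbb 1[h(x)=y]:h\in\mathcal H,\ y\in\mathcal Y\}$. Let $\mathcal N_2(\tau,\mathcal G)$ be the covering number of $\mathcal G$ at radius $\tau$ in the empirical $\mathcal L_2$ metric, maximized over samples of size $m$.

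**Corollary 3.6 (Generalization Bound with Covering Number).** *If all scores are bounded in absolute value by $L>0$, then Theorem 3.4 holds with its Rademacher term replaced by*
$$\frac{8k}\rho\inf_{0\le\epsilon\le L}\Big\{\epsilon+\frac{3L}{\sqrt m}\int_{\epsilon/L}^1\sqrt{\log\mathcal N_2(\tau,\Pi_1\mathcal H)}\,\mathrm d\tau\Big\}.$$

This implies Theorem 3.8 of Zhang et al. when the empirical $\mathcal L_2$ bound and the covering numbers there are read as uniform over samples. That theorem has the prefactor $16k^{5/2}/\rho$ and further nonnegative terms.

Finally, the remaining complexity term in (4) cannot be scaled down.

**Proposition 3.7.** *For every $c\in[0,1)$, Theorem 3.4 becomes false if the coefficient $1/\rho$ is replaced by $c/\rho$. This remains so if $\mathrm{err}_{\widehat P}(h_f)$ is enlarged to $\mathrm{err}^{(\rho)}_{\widehat P}(f)$.*

## 4. Related Work

**Domain Adaptation Theory.** Comparison with an ideal joint hypothesis is the method of Ben-David et al. (2010). MDD and the class $\Pi_{\mathcal H}\mathcal F$ are due to Zhang et al. (2019). The inequalities (3) are a slightly sharper form of those behind their Lemma C.1 and Proposition 3.3. Later work such as Wu (2024) reuses their route through the population MDD.

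The closest precedent for our order of argument is Theorem 2 of Sicilia et al. (2022). It also compares the domains on the samples and pays for complexity only on the target. It is a PAC-Bayesian bound for the 0-1 loss with a sample-dependent version of $\lambda$, and it does not treat margin disparity.

Kuroki et al. (2019) fix one hypothesis inside the discrepancy, namely the best source classifier. We leave the discrepancy unchanged and fix a hypothesis only in the proof. Stavropoulos (2026) compares the target disagreement with a reference classifier directly to that classifier's source error, for binary labels. The middle of our chain makes a similar comparison on the samples.

**Multiclass Margin Theory.** The original proof uses the multiclass margin bound of Koltchinskii and Panchenko (2002), in the form given by Mohri et al. (2012). Kuznetsov et al. (2014) reduced its dependence on $k$ from quadratic to linear by replacing the margin with a surrogate that has the same truncated loss. Identity (2) is a replacement in that spirit. In our setting the scoring function is fixed, so the subtracted score adds no complexity.

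## 5. Conclusion

We proved the MDD generalization bound by fixing the ideal joint hypothesis and measuring its scores against its second largest score. The proof needs no multiclass margin bound, estimation of MDD, relabeling, or bound for maxima of function classes. It yields a smaller bound under fewer assumptions, with an optimal coefficient on the one remaining complexity term.

## Appendix A. Generalization Bound with MDD

Write $\varepsilon_j=\sqrt{\log(1/\delta)/(2j)}$. We use two textbook facts.

**Lemma A.1 (Rademacher Bound; Mohri et al., 2012, Theorem 3.1).** *Let $\mathcal G$ be a class of $[0,1]$-valued functions and $\widehat D$ an i.i.d. sample of size $m$ from $D$. With probability at least $1-\delta$, every $u\in\mathcal G$ satisfies*
$$\mathbb E_Du\le\mathbb E_{\widehat D}u+2\mathfrak R_{m,D}(\mathcal G)+\varepsilon_m.$$

For a single function the complexity is zero, and this is Hoeffding's inequality.

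**Lemma A.2 (Contraction; Ledoux and Talagrand, 1991; in this form, Meir and Zhang, 2003).** *If $\varphi_z:\mathbb R\to\mathbb R$ is $\kappa$-Lipschitz for every $z$, with $\kappa>0$, then*
$$\mathfrak R_{m,D}\big(\{z\mapsto\varphi_z(u(z)):u\in\mathcal G\}\big)\le\kappa\,\mathfrak R_{m,D}(\mathcal G).$$

**Proof of Lemma 3.2.** If $g(x,y)>s(x)$, then $y$ is the unique top label and $\max_{y'\ne y}g(x,y')=s(x)$, so (2) holds. If $g(x,y)\le s(x)$, another label scores at least as high as $y$, and both sides of (2) equal $1$.

In particular, at each $x$ at most one label has $\ell(x,\cdot)<1$. Together with $0\le\ell\le1$, this gives (3) for $a\ne y$. For $a=y$, (3) reads $0\le0\le2\ell(x,y)$. ∎

**Proof of Theorem 3.4.** Fix $g\in\mathcal F$ attaining $\lambda$; the case of no minimizer is treated at the end. This choice does not depend on the samples. Let $\ell$ and $s$ be as in Lemma 3.2, and put
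$$\ell_h(x)=\ell(x,h(x)),\qquad \mathcal G=\{\ell_h:h\in\mathcal H\},\qquad r=2\mathfrak R_{m,Q}(\mathcal G).$$

By (2), $\ell_h(x)=\varphi_x(g(x,h(x)))$, where $\varphi_x(t)=\Phi_\rho((t-s(x))/2)$ is $\frac1{2\rho}$-Lipschitz and does not depend on $h$. The functions $x\mapsto g(x,h(x))$ belong to $\Pi_{\mathcal H}\mathcal F$, so Lemma A.2 gives
$$r\le\frac1\rho\mathfrak R_{m,Q}(\Pi_{\mathcal H}\mathcal F).\tag{5}$$

Apply Lemma A.1 to $\mathcal G$ on the target and to the single function $1-\ell$ on the source. With probability at least $1-2\delta$, both of the following hold:
$$\mathbb E_Q\ell_h\le\mathbb E_{\widehat Q}\ell_h+r+\varepsilon_m\quad\text{for all }h\in\mathcal H,\tag{6}$$
$$\mathbb E_{\widehat P}\ell\le\mathbb E_P\ell+\varepsilon_n.\tag{7}$$

On this event take any $f\in\mathcal F$, and write $h=h_f$ and $d=d^{(\rho)}_{f,\mathcal F}(\widehat P,\widehat Q)$. Then
$$\begin{aligned}
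\mathrm{err}_Q(h)-\mathbb E_Q\ell
&\le\mathbb E_Q\ell_h&&\text{by the right half of (3)}\\
&\le\mathbb E_{\widehat Q}\ell_h+r+\varepsilon_m&&\text{by (6)}\\
&\le\mathbb E_{\widehat P}\ell_h+d+r+\varepsilon_m&&\text{taking }f'=g\text{ in Definition 3.1}\\
&\le\mathrm{err}_{\widehat P}(h)+\mathbb E_{\widehat P}\ell+d+r+\varepsilon_m&&\text{by the left half of (3)}\\
&\le\mathrm{err}_{\widehat P}(h)+\mathbb E_{P}\ell+d+r+\varepsilon_m+\varepsilon_n&&\text{by (7).}
\end{aligned}$$
Since $\mathbb E_P\ell+\mathbb E_Q\ell=\lambda$, this and (5) give (4).

If the infimum is not attained, a near-minimizer $g$ gives (4) with $\lambda+1/j$ in place of $\lambda$, for each $j\ge1$. The events on which these bounds hold for all $f$ decrease with $j$, and each has probability at least $1-2\delta$. So does their intersection, on which (4) holds. ∎

## Appendix B. Covering Numbers and Sharpness

**Proof of Corollary 3.6.** We keep the preceding proof and change only the estimate (5). Since $\rho_g\le L$, the weights $w_y(x)=1-\ell(x,y)$ lie in $[0,L/\rho]$. Moreover,
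$$\ell_h(x)=1-\sum_{y=1}^kw_y(x)\,\mathbb 1[h(x)=y].$$
The constant $1$ does not affect Rademacher complexity. Subadditivity of the supremum, followed by Lemma A.2 with $\varphi_x(t)=-w_y(x)t$ for each $y$, gives
$$r\le\frac{2kL}\rho\,\mathfrak R_{m,Q}(\Pi_1\mathcal H).$$
Dudley's entropy bound (see Srebro et al., 2010) states that, for any $[0,1]$-valued class $\mathcal U$ and any $\alpha\in[0,1]$,
$$\mathfrak R_{m,Q}(\mathcal U)\le4\alpha+\frac{12}{\sqrt m}\int_\alpha^1\sqrt{\log\mathcal N_2(\tau,\mathcal U)}\,\mathrm d\tau.$$
Take $\mathcal U=\Pi_1\mathcal H$ and $\alpha=\epsilon/L$, and minimize over $\epsilon$. ∎

**Proof of Proposition 3.7.** Let $k=2$, and let $\mathcal X$ consist of $[0,1]$ and two further points $x_P,x_Q$. The true label is always $1$. The source is concentrated at $x_P$. The target has mass $1/2$ at $x_Q$ and spreads the rest uniformly on $[0,1]$.

For finite $S\subset[0,1]$, let $h_S$ equal $1$ on $\{x_P\}\cup S$ and $2$ elsewhere. Let $\mathcal H$ consist of the constant $1$, all the $h_S$, and the classifiers obtained from these by swapping the labels. Set
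$$\mathcal F=\{(x,y)\mapsto2\rho\,\mathbb 1[h(x)=y]:h\in\mathcal H\}.$$
All margins are $\pm\rho$, so margin losses equal 0-1 losses, and $\lambda=0$.

Let $S$ be the set of target sample points in $[0,1]$, and let $p$ be the fraction of the target sample at $x_Q$. The function $f\in\mathcal F$ inducing $h_S$ has source margin loss $0$ and target error $1$. In its empirical MDD, the constant $1$ contributes $p$, and each $h_{S'}$ contributes at most $1-p$. The swapped classifiers disagree with $h_S$ at $x_P$, so they contribute at most $0$. Hence
$$d^{(\rho)}_{f,\mathcal F}(\widehat P,\widehat Q)\le\max\{p,1-p\}.$$

Functions in $\Pi_{\mathcal H}\mathcal F$ take values in $[0,2\rho]$. Writing $t_+=\max\{t,0\}$, we get
$$\frac1\rho\mathfrak R_{m,Q}(\Pi_{\mathcal H}\mathcal F)\le\frac2m\,\mathbb E\Big[\sum_{i:\,x_i\in[0,1]}(\sigma_i)_++\Big(\sum_{i:\,x_i=x_Q}\sigma_i\Big)_+\Big]\le\frac12+\frac1{\sqrt m}.$$

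Fix $\delta<1/2$ and let $n,m\to\infty$. Then $p\to1/2$ in probability, so the modified right side of (4) is at most $(1+c)/2+o(1)$ in probability. The left side is $1$, so the modified bound fails with probability tending to $1$. ∎

## Appendix C. The Classical Tools

For completeness we recall the standard proofs of Lemmas A.1 and A.2.

**Proof of Lemma A.1.** Changing one sample point changes $Z=\sup_{u\in\mathcal G}(\mathbb E_Du-\mathbb E_{\widehat D}u)$ by at most $1/m$. For any such function of $m$ independent variables, McDiarmid's (1989) inequality gives $\Pr[Z>\mathbb EZ+t]\le e^{-2mt^2}$. Take $t=\varepsilon_m$. With an independent copy $(z_i')$ of the sample, Jensen's inequality and the symmetry of each pair $(z_i,z_i')$ give
$$\mathbb EZ\le\mathbb E\sup_u\frac1m\sum_i\big(u(z_i')-u(z_i)\big)=\mathbb E\sup_u\frac1m\sum_i\sigma_i\big(u(z_i')-u(z_i)\big)\le2\mathfrak R_{m,D}(\mathcal G).\qquad∎$$

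**Proof of Lemma A.2.** Fix the sample. We may assume $\mathcal G$ is bounded on it, since otherwise its Rademacher average is infinite. Fix an index $i$ and all signs except $\sigma_i$, and let $A(u)$ be the sum of the other terms. Then
$$\begin{aligned}
\mathbb E_{\sigma_i}\sup_u\big[A(u)+\sigma_i\varphi_{z_i}(u(z_i))\big]
&=\tfrac12\sup_{u,v}\big[A(u)+A(v)+\varphi_{z_i}(u(z_i))-\varphi_{z_i}(v(z_i))\big]\\
&\le\tfrac12\sup_{u,v}\big[A(u)+A(v)+\kappa|u(z_i)-v(z_i)|\big]\\
&=\mathbb E_{\sigma_i}\sup_u\big[A(u)+\sigma_i\kappa\,u(z_i)\big].
\end{aligned}$$
The last step drops the absolute value by symmetry in $u$ and $v$. Apply this to $i=1,\dots,m$ in turn, divide by $m$, and average over the sample. ∎
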